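# The Complexity of Opponent Shaping: Shaping One Q-Learner Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent shaping (OS) methods raise an agent's return by steering how its co-players learn. Model-free Opponent Shaping (M-FOS) does this by solving a *meta-game* over the co-players' parameters, and its tabular version R-FOS has a cost exponential in the size of the inner game. It has been unclear whether exponential cost belongs to the problem itself, because the meta-game is generated by a small explicit game and one simple learning rule. We prove that it does.

Fix any $\varepsilon$-greedy tabular Q-learner with a positive discount factor and with constant learning and exploration rates in $(0,1)$. Approximating the best long-run return against it is EXP-complete, even in fully known zero-sum games with two actions per player. This rules out deterministic polynomial time with no complexity assumption. For polynomial meta-horizons the problem is PSPACE-complete. When the exploration rate is part of the input, the deterministic time needed at a fixed precision and inner horizon is $2^{\Theta(|S|)}$, where $S$ is the inner state space. Under the randomised Exponential Time Hypothesis, M-FOS needs exponentially many samples with any efficient optimiser. All the lower bounds come from one construction, which makes an ordinary Q-learner execute an arbitrary program from any bounded initial Q-table.

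## 1 Introduction

Agents that learn independently in a shared game often end up at outcomes that are poor for all of them. An opponent shaper treats the learning of its co-players as something it can influence [9]. M-FOS [15] poses this as a meta-game. Each meta-step is one episode of the inner game, and the meta-action is the shaper's inner policy. The meta-state consists of the agents' parameters (Case I) or of the past trajectories (Case II).

Fung et al. [10] gave the first guarantee for this framework. They take the opponents to be tabular Q-learners, discretise the meta-game and run $R_{\max}$ on it. For two players with two actions and grid size $\lambda$, their algorithm R-FOS has a Case I sample bound of order $(\sqrt{|S|}/\lambda)^{O(|S|)}$. Its time and memory are also exponential, and they could not run Case I even on Matching Pennies. Brafman and Tennenholtz [6] had met the same growth in 1996, when computing policies for teaching a Q-learner.

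Could a better algorithm avoid this cost? The meta-game has exponentially many states but a great deal of structure, so the hardness of succinctly described MDPs does not decide the question. A lower bound faces three obstacles. A) The inner game is fully observed and restarts in every episode, so the Q-table is the only lasting memory. B) The learner explores at random and updates every entry it uses, so reading this memory also changes it. C) The learner forgets geometrically, so the shaper may be able to retrain it at will.

In this work we overcome these obstacles by compiling any interactive program into a small game. A rare large loss makes the learner avoid a chain of states, and this avoidance stores one bit. Other states read the bit through bootstrapping. They erase selected bits by sending the learner back into the chains it avoids. The shaper supplies the program's inputs and has no other influence.

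We make three contributions.

1. We determine the complexity of shaping a fixed Q-learner. It is EXP-complete in the long run and PSPACE-complete at polynomial meta-horizons (Theorem 4.11). For $\varepsilon=0.1$, it is hard to tell an optimal return above $0.94$ from one below $0.06$.
2. We determine the exponent, with matching unconditional time bounds $2^{\Theta(|S|)}$ (Theorem 4.12). We also obtain conditional exponential lower bounds on the sample complexity of M-FOS (Theorem 4.13).
3. We show that Q-learning can run arbitrary programs (Theorem 4.9). Even with no shaper, predicting its long-run return in a known MDP is PSPACE-hard (Corollary 4.14).

## 2 Related Work

**Opponent Shaping:** LOLA [9] differentiates through one learning step of the opponent, while M-FOS [15] optimises over the whole learning process. Brafman and Tennenholtz [6], Fung et al. [10] and Arslantas et al. [3] all treat the opponent's Q-table as a state and discretise it. None of them proves that exponential cost is necessary. Zhang et al. [24] show NP-hardness of optimally teaching a Q-learner, in a model where the teacher sets the rewards directly.

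**Hardness of Strategising against Learners:** In repeated matrix games, optimal play is NP-hard against fictitious play [4, 1], multiplicative weights [5] and broad classes of mean-based learners [21]. Overman [16] proves hardness for rank-one games. In zero-sum matrix games, near-optimal play against multiplicative weights is tractable [4, 21]. These results concern full-information learners and give conditional lower bounds. Ours concern a reinforcement learner in a stochastic game, which is the setting of [10]. To our knowledge they are the first unconditional exponential time bounds for playing against a standard learning rule.

**Computation by Control and Learning Systems:** EXP-completeness is known for succinct MDPs [14] and for queueing networks [17]. Online gradient descent can simulate space-bounded computation when the loss sequence is designed for it [7], and replicator dynamics can simulate Turing machines [2].

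We borrow several ideas. Lasting avoidance after a bad outcome is the hot stove effect [8]. Chains that defeat random exploration go back to Whitehead [23]. Our zero-sum payoffs use cliff walking [22]. Separating random events by their rates is standard in chemical computation [20]. The constant gap comes from the interactive proofs of Shamir [19] and of Goldwasser, Kalai and Rothblum [11].

## 3 Background

### 3.1 Stochastic Game

The inner game $G$ has two players, the *shaper* and the *learner*, each with actions $\{0,1\}$. It has a finite state set $S$, a start state $s_0$ and some terminal states. Transition probabilities are rational, and each transition pays each player a rational reward in $[-1,1]$. All of these are listed explicitly.

The transition graph is acyclic. The *height* $\mathrm{ht}(s)$ is the length of the longest path from $s$ to a terminal state. The inner horizon $H$ is the largest height.

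### 3.2 The Naive Learner

The learner has a learning rate $\alpha\in(0,1)$, an exploration rate $\varepsilon\in(0,1)$ and a discount factor $\gamma\in(0,1]$, all rational. It keeps a table $Q$ with initial entries in $[-1,1]$. We write $V(s)=\max_bQ(s,b)$, with $V=0$ at terminal states.

The learner plays its greedy action with probability $p=1-\varepsilon/2$ and the other action with probability $q=\varepsilon/2$. It breaks ties uniformly. After playing $b$ at $s$, receiving $r$ and moving to $s'$, it updates

$$Q(s,b)\leftarrow(1-\alpha)Q(s,b)+\alpha\big(r+\gamma V(s')\big).$$

We call $r+\gamma V(s')$ the *target* of the update. By acyclicity, $V(s')$ still has the value it had when the episode began.

Entries are stored to the nearest multiple of a precision $\lambda\in(0,\alpha]$, with ties rounded down. Only our upper bounds need this rounding. The lower bounds also hold in exact arithmetic.

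### 3.3 Model-Free Opponent Shaping

Before each episode, a *meta-policy* chooses the shaper's Markov inner policy. It may use all past tables and trajectories. We say it is of *Case I* if it uses only the current table, and of *Case II* if it uses only the past trajectories. Let $R_t$ be the shaper's total reward in episode $t$. For a meta-horizon $h$, define

$$V_h^*=\sup\ \frac1h\sum_{t=1}^h\mathbb E R_t,\qquad V_\infty^*=\sup\ \liminf_{h\to\infty}\frac1h\sum_{t=1}^h\mathbb E R_t,$$

where the suprema are over meta-policies.

**Definition 3.1.** In the problem $\text{Shaping}_\delta$, the input is $G$, $\lambda$, the initial table and $h$. The task is to distinguish $V_h^*\ge p-\delta$ from $V_h^*\le q+\delta$.

### 3.4 Programs

A *program* $\Pi$ of size $N$ has at most $N$ instructions and at most $N$ one-bit registers, initially zero. The instructions are as follows.

- SKIP has one successor.
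- SET$(j,c)$ writes $c$ to register $j$ and has one successor.
- TEST$(j)$ moves to one of two successors according to register $j$.
- COIN moves to one of two successors uniformly at random.
- ASK moves to one of two successors, chosen by a prover who sees the whole past.
- ACCEPT and REJECT halt.

The program has *time* $T$ if every execution halts within $T$ steps. Its value $\mathrm{val}(\Pi)$ is the largest acceptance probability that a prover can achieve.

We use two published results. Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier [19]. Every language in P has one whose verifier runs in polynomial time and logarithmic space [11]. Both have perfect completeness and soundness error at most $1/2$.

**Lemma 3.2.** *In each case below, an instance can be mapped in polynomial time to a program with value $1$ if the answer is yes, and value at most $1/2$ otherwise.*

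*(a) For a language in PSPACE and inputs of length $k$, one can take $N,T=\mathrm{poly}(k)$.*

*(b) For a language in $\mathrm{DTIME}(2^{O(k)})$, one can take $N=O(k)$ and $T=2^{O(k)}$.*

*(c) For 3-SAT with $k$ clauses, one can take $N,T=O(k)$.*

## 4 Complexity Analysis with a Q-Learner as Opponent

The analysis has six steps. Full proofs are in the appendix.

1. We turn a program into a game of tokens that arrive at random and are deleted by rules.
2. We build an inner game with a *latch* for each token and a *reader* for each rule.
3. We describe how Q-learning acts on latches and readers.
4. We show that the Q-table follows the token game.
5. We bound the shaper's return in terms of the value of the program.
6. We derive the final bounds.

### 4.1 Assumptions

Steps 1–5 concern a program $\Pi$ of size $N$ and time $T$, and two integers $n$ and $K$ that we choose in Step 6. Constants in $O(\cdot)$ in these steps depend only on $\alpha$ and $\gamma$.

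**Assumption 4.1.** We have $n\ge(N+T)^2$, and $n$ exceeds a sufficiently large constant.

**Assumption 4.2.** We have $q\ge1/n$, $(q/p)^K\le n^{-100}$ and $K\le(\log n)^2$. In particular, $K\ge100$.

Fix an integer $C\ge\max\{2/(\alpha\gamma),\,2/(1-\alpha)\}$ and set

$$\omega=p^K,\qquad \Lambda=C^{4K},\qquad H=2K+3,\qquad \tau=\frac1{4H}.$$

**Assumption 4.3.** The precision satisfies $\lambda\le\alpha\tau/(2\Lambda)$.

### 4.2 Step 1: From the Program to a Token Game

We first normalise $\Pi$.

- Repeat it $\lceil2\log_2n\rceil$ times using a unary counter, zeroing its registers each time. Move to a single ACCEPT instruction if every repetition accepts, and reject otherwise.
- Begin with a SKIP called START that has no incoming edge. Follow it with instructions that zero all registers, so that their initial contents do not matter.
- Insert two SKIPs into every edge.

The result has size $O(N+\log n)$ and time at most $n$. Value $1$ is preserved, and a value at most $1/2$ becomes at most $n^{-2}$. If $I'$ is a successor of $I$, then no successor of $I'$ is $I$ or a successor of $I$.

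Each instruction $I$ gets a pair of tokens $[I]$. Each register $j$ gets two pairs, $[j,0]$ and $[j,1]$. There is also a single *reset* token. The tokens of registers and of START are *fast*, and the other instruction tokens are *slow*.

A *rule* has a set of tokens called its *guard* and a set of tokens that it *deletes*.

| Rule | Guard | Deletes |
|---|---|---|
| R0 | the reset token | all other tokens |
| R1 | $[j,c]$ | $[j,1-c]$ |
| R2 | $[I]$ | all instruction tokens except those of $I$ and its successors |
| R3, for $I=$ SET$(j,c)$ | $[I]$ | $[j,1-c]$ |
| R4, for $I=$ TEST$(j)$ | $[I]\cup[j,c]$ | the pair of the successor that $c$ does not select |

There are $O(N+\log n)\le n$ tokens and rules in total.

A *configuration* is a set $X$ of non-reset tokens. A rule is *active* in $X$ if its guard lies in $X$. The configuration is *stable* if no active rule deletes a token of $X$.

When a non-reset token $z\notin X$ *arrives*, put $Y=X\cup\{z\}$. Let $E$ be the set of tokens of $Y$ deleted by rules active in $Y$. The next configuration is $X'=Y\setminus E$, which is stable. The arrival is *useful* if $X'\ne X$. It is *safe* if every token of $E$ is deleted by a rule that is still active in $X'$.

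A configuration is *ready at* $(I,x)$ if it consists of $[I]$, the pairs $[j,x_j]$ for all $j$, and at most one token of each permitted successor of $I$. All successors are *permitted*, except the one that a TEST does not select. If $I=$ SET$(j,c)$, we also require $x_j=c$.

A configuration is *waiting* in either of two cases.

- **(W1)** It is not ready and has no slow token. For each register, it has either exactly one pair and no other token, or at most one token from each pair.
- **(W2)** It consists of $[I]$ for some $I=$ SET$(j,c)$, one pair for each register other than $j$, and at most one token of $[j,c]$.

**Lemma 4.4.** *Start from $\emptyset$ and suppose that no slow token arrives at a waiting configuration. Then every configuration is ready or waiting, and every arrival is safe. The ready configurations trace an execution of the program, which always moves to the permitted successor whose pair is completed first.*

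*Each waiting configuration has a fast token whose arrival is useful. There are at most $3n$ useful fast arrivals and at most $3n$ useful slow arrivals.*

### 4.3 Step 2: Building the Inner Game

The game has the following parts.

- Each token has a **latch**, a chain of *gates* $u_1,\dots,u_K$.
- Each rule has a **reader**, consisting of gates $d_1,\dots,d_K$, an exit $e$ and a *hub*. The hub is a binary tree with three internal states. Its four leaves are the first gates of the latches of the guard, repeated if necessary.
- There is one **output gate** $o$, with its own hub for the guard $[\text{ACCEPT}]$. It is followed by a *cliff* $f_1,\dots,f_K$.

The table gives the learner's rewards multiplied by $\Lambda$. We use these units for the learner throughout the analysis. Initial entries then lie in $[-\Lambda,\Lambda]$, and rounding errors are at most $\alpha\tau/2\le1/8$.

| State | Learner plays 0 | Learner plays 1 |
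|---|---|---|
| $u_i$, $i<K$ | reward $-C^{K+i}$; end | reward $0$; go to $u_{i+1}$ |
| $u_K$ of token $z$ | reward $-C^{2K}$; end | reward $-C^{3K+1}$ with probability $\theta_z$, otherwise $0$; end |
| $d_j$ | reward $0$; go to the hub's root | reward $-1$; go to $d_{j+1}$, or to $e$ if $j=K$ |
| $e$ | reward $0$; end | reward $0$; go to each gate of each latch that the rule deletes with probability $n^{-20}$, otherwise end |
| hub state | reward $0$; go to the left child | reward $0$; go to the right child |
| $o$ | reward $0$; go to its hub's root | reward $-1$; go to $f_1$ |
| $f_i$ | reward $-\Lambda$; end | reward $0$; go to $f_{i+1}$, or end if $i=K$ |

Playing 1 at a gate is *advancing*. Playing 0 at $d_j$ or $o$ is *probing*. A move from an exit into a latch is a *flush*. The reward $-C^{3K+1}$ is a *shock*, and it has its own terminal state.

We set $\theta_z=n^{-70}$ for fast tokens, $n^{-75}$ for slow tokens and $n^{-79}$ for the reset token. If $z$ belongs to a successor of an ASK, this probability applies only when the shaper plays 1 at $u_K$, and it is zero otherwise. The shaper's actions have no other effect.

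From $s_0$, under any actions and with reward $0$, the game moves

- to the first gate of each latch with probability $n^{-2}$;
- to the first gate of each reader with probability $n^{-7}$;
- to each of $u_2,\dots,u_K$ in the reset latch with probability $n^{-50}\omega$, which we call a *direct jump*;
- to $o$ with the remaining probability, which is at least $1-2/n$.

In the *general-sum version*, the shaper receives $1$ when the learner advances at $o$, and nothing otherwise. In the *zero-sum version*, it receives the negative of the learner's actual reward.

A shock plays the role of an arrival. After it, the learner prefers to stop at every gate of that latch, so it almost never returns to correct its estimate. When all latches of a guard look bad, probing looks bad too, and the learner walks through the reader. The resulting flushes put it back inside other latches and correct them, which deletes their tokens.

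### 4.4 Step 3: The Behaviour of Latches and Readers

Let $m=\lceil\alpha^{-1}\ln(8H\Lambda/\tau)\rceil=O(K)$.

**Lemma 4.5 (Tracking).** *Suppose that during some period all targets of an entry lie in a closed interval, possibly unbounded. After $m$ updates in this period, the entry is within $\tau$ of the interval. Once it is within $\tau$, it stays so for the rest of the period.*

Define $Q^+$ and $Q^-$ by backward induction. They are the maximum and the minimum of $r+\gamma V^\pm(s')$ over the transitions that can follow $(s,b)$, where $V^\pm(s')=\max_{b'}Q^\pm(s',b')$. A table is *regular* if every entry satisfies

$$Q^-(s,b)-\tau\,\mathrm{ht}(s)\le Q(s,b)\le Q^+(s,b)+\tau\,\mathrm{ht}(s).$$

**Lemma 4.6.** *A regular table stays regular. Under any meta-policy, any initial table is regular after $n^{11}q^{-H}$ episodes, except with probability $n^2e^{-n}$. In a regular table:*

- *all entries are at most $1/4$;*
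- *$|Q(u_i,0)+C^{K+i}|\le\tau\,\mathrm{ht}(u_i)$;*
- *$Q(d_j,1)$ and $Q(o,1)$ lie in $[-K-1/4,\,-3/4]$;*
- *action 1 is strictly greedy on the cliff.*

A gate is *open* if action 1 is strictly greedy, and *closed* if action 0 is. An entry is *high* if $Q(s,b)\ge-\tau\,\mathrm{ht}(s)$.

A latch is *clear* if all its entries $(u_i,1)$ are high, as are all hub entries on paths leading to it. For $1\le i\le K$, a latch is *$i$-set* if

$$(u_j,1)\text{ is high for }j<i,\qquad Q(u_j,1)\le-C^{K+j}-1\text{ for }i\le j<K,\qquad Q(u_K,1)\le-C^{2K+i}.$$

In a regular table, its gates before $u_i$ are then open and the others are closed.

A reader, or the output gate, is *blocked* if some latch of its guard is clear. An episode is a *leak* if the learner advances through all $K$ gates of a latch or reader while they are all closed.

**Lemma 4.7.** *Let the table be regular.*

*(a) A clear latch has all gates open and stays clear until it is shocked. A shock makes it $K$-set.*

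*(b) Consider an $i$-set latch and an episode that is not a leak and does not enter the latch at a gate other than $u_1$. If $i>1$ and the learner advances at $u_{i-1}$, the latch becomes $(i-1)$-set. Otherwise it stays $i$-set.*

*(c) While a given latch of its guard stays clear, a reader gate or the output gate is closed after $m$ probes and remains closed.*

### 4.5 Step 4: The Link Between the Q-Table and the Token Game

A regular table *represents* a stable configuration $X$ if

- the latches of $X$ are 1-set and all other latches are clear;
- $o$ is open if $[\text{ACCEPT}]\subseteq X$, and closed otherwise.

Set

$$W_1=\lceil n^{33}/\omega\rceil,\qquad W=\lceil n^{55}/\omega\rceil,\qquad L=\lceil n^{82}/\omega\rceil.$$

Fix an interval $\mathcal J$ of $L$ episodes that begins with a regular table. The following events in $\mathcal J$ are *bad*.

- **(B1)** There are more than $n^{13}$ shocks.
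- **(B2)** A shock occurs in the first or last $W$ episodes, or in the $W$ episodes after another shock.
- **(B3)** There is a leak.
- **(B4)** A blocked reader flushes.
- **(B5)** A direct jump occurs in the $W_1$ episodes after a shock.
- **(B6)** Statement (a), (b) or (c) of the next lemma fails before any of B1–B5 occurs.

**Lemma 4.8.** *Under any meta-policy, B1–B6 have total probability $O(1/n)$. Until a bad event occurs, the following hold.*

*(a) After the first $W$ episodes, the reset latch is clear until it is shocked.*

*(b) If the reset latch is shocked while clear, the table represents $\emptyset$ from $W$ episodes later until the next shock.*

*(c) If the table represents $X$ and the latch of a non-reset token $z$ is shocked, then $z\notin X$. If this arrival is safe, the table represents $X'$ from $W$ episodes later until the next shock.*

### 4.6 Step 5: Bounding the Shaper's Return

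**Theorem 4.9 (Simulation).** *Under Assumptions 4.1–4.3, the game has $O((N+\log n)K)$ states and inner horizon $2K+3$. It can be built in time polynomial in $N$, $\log n$ and the bit length of $\varepsilon$. Let $P_t$ be the probability that the learner advances at $o$ in episode $t$. The following hold for all initial tables and all $t\ge n^{83}q^{-H}$.*

*(a) If $\mathrm{val}(\Pi)=1$, one fixed meta-policy achieves $P_t\ge p-O(1/n)$. It can be taken to be of Case I or of Case II.*

*(b) If $\mathrm{val}(\Pi)\le1/2$, every meta-policy has $P_t\le q+O(1/n)$.*

*In the general-sum version, the same two bounds hold for $V_h^*$ whenever $n^{84}q^{-H}\le h\le\infty$. They also hold in the zero-sum version if $p^K\le1/n$.*

### 4.7 Step 6: The Final Bounds

The upper bounds come from solving the finite meta-MDP.

**Proposition 4.10.** *For any game, $V_\infty^*$ can be computed in time $(2H/\lambda)^{O(|S|)}$ times a polynomial in the input length. The same holds for $V_h^*$ with an extra factor $\mathrm{poly}(h)$. Moreover, $V_h^*$ can be computed in space polynomial in $h$ and the input length.*

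**Theorem 4.11 (Completeness).** *Fix rational $\alpha,\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, and fix $0<\delta<(1-\varepsilon)/2$. Then $\mathrm{Shaping}_\delta$ is*

*(a) EXP-complete when $h=\infty$, and also when $h$ is given in binary;*

*(b) PSPACE-complete when $h$ is given in unary.*

*Hardness holds for zero-sum games and for any choice of initial table.*

**Theorem 4.12 (The exponent).** *Fix $\alpha$ and $\gamma$, and let $\varepsilon$ be part of the input. There are constants $H$, $\lambda$ and $c>0$ such that the following hold for games with inner horizon $H$ and precision $\lambda$.*

*(a) $V_\infty^*$ can be computed in time $2^{O(|S|)}$ times a polynomial in the input length.*

*(b) Every deterministic algorithm that distinguishes $V^*_\infty\ge0.99$ from $V^*_\infty\le0.01$ takes time at least $2^{c|S|}$ on infinitely many inputs of length $\mathrm{poly}(|S|)$.*

We now turn to sample complexity at a finite meta-horizon $h$. A *trainer* samples at most $M$ meta-steps and outputs a meta-policy. It is *efficient* if training, and each evaluation of the output, take time polynomial in $M$, $h$ and the input length. It is *$\delta$-accurate* if its output has average return at least $V_h^*-\delta$ with probability at least $2/3$. M-FOS with polynomial-size networks is efficient, whether it is trained by policy gradients or by evolution.

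We use the randomised Exponential Time Hypothesis (ETH) in its sparsified form [13]: no bounded-error algorithm solves 3-SAT with $k$ clauses in time $2^{o(k)}$.

**Theorem 4.13 (Sample complexity).** *Fix $\alpha,\gamma$, and let "poly" denote any polynomial in $h$ and the input length.*

*(a) Fix $\varepsilon$ and $\delta<1-\varepsilon$. Under the randomised ETH, no efficient $\delta$-accurate trainer has $M\le2^{o(|S|/\log|S|)}\,\mathrm{poly}$.*

*(b) Let $\varepsilon$ be part of the input and fix $\delta<1$. Under the same hypothesis, none has $M\le2^{o(|S|)}\,\mathrm{poly}$, even when $1/\varepsilon\le\mathrm{poly}(|S|)$.*

*(c) Fix $\varepsilon$ and $\delta<1-\varepsilon$. If every instance has a meta-policy within $\delta$ of optimal that is computed by a circuit of size poly, then $\mathrm{PSPACE}=\mathrm{MA}$.*

**Corollary 4.14 (Prediction).** *Fix $\alpha,\varepsilon,\gamma$. Given a single-agent MDP and a precision, it is PSPACE-hard to approximate the Q-learner's long-run average return to within any fixed constant smaller than $(1-\varepsilon)/2$.*

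## 5 Discussion

The hard instances give the shaper the whole game, the learning rule and the current Q-table. In the zero-sum version, an equilibrium of the inner game can be found in polynomial time by backward induction. The difficulty therefore comes from the opponent's learning dynamics.

Theorem 4.9 bounds every late episode separately. It thus also applies to the normalised discounted meta-return, once the effective meta-horizon is at least $n^{84}q^{-H}$. Its proof uses only lower bounds on $\alpha$ and $1-\alpha$, so the learning rate may also vary within a fixed closed subinterval of $(0,1)$.

At inverse-polynomial grid size, the R-FOS bound is $2^{O(|S|\log|S|)}$. The exponents in Theorem 4.13 are within logarithmic factors of this. The guarantee of [10] assumes a Lipschitz meta-game, which $\varepsilon$-greedy play does not provide, so our formal upper bound is Proposition 4.10. Theorem 4.13 also concerns efficient trainers only. It gives no sample bound for a trainer with unlimited computation.

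These are worst-case results. The games contain rare large losses, and we have not optimised the large constants. Our proof does not cover decaying learning rates, Boltzmann exploration, policy-gradient learners or inner games with a single state.

## 6 Conclusion

We showed that an ordinary tabular Q-learner can be made to execute any interactive program whose inputs come from the shaper. Shaping it is therefore EXP-complete in the long run and PSPACE-complete at polynomial meta-horizons. No change of algorithm can give R-FOS a polynomial worst-case running time for the long-run problem while keeping it deterministic. Efficient shaping methods with guarantees will have to restrict the game or the learner, or compete with a weaker benchmark than the optimal meta-policy.

---

# Appendix

## A Step 1: Programs and Tokens

**Proof of Lemma 3.2.** Consider a one-tape machine with public coins, prover inputs and $s$ tape cells. It is a program of size $O(s)$: the registers hold the tape, and each combination of control state and head position gets $O(1)$ instructions. Part (a) now follows from [19].

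For (b), pad an input of length $k$ with $2^k$ blanks. The padded language is in P, so [11] gives a verifier with space $O(k)$ and time $2^{O(k)}$. The unpadded input and the position of the input head fit in $O(k)$ further cells.

For (c), the program asks for an assignment, stores it and tests each clause. ∎

**Proof of Lemma 4.4.** The empty configuration is waiting. By inspection of R1–R4, ready and waiting configurations are stable. These rules become active only when a pair is completed. Hence a token that completes no pair is either deleted by a rule that was already active, or kept with nothing deleted. Both kinds of arrival are safe.

*Ready at $(I,x)$.* An arriving register token is deleted by R1. An instruction token outside the permitted successors is deleted by R2 or R4. The first token of a permitted successor $I'$ is kept.

The second token of $I'$ activates rules whose guards contain $[I']$. They delete $[I]$ and any token of the other successor of $I$. If $I'=$ SET$(j,c)$ with $c\ne x_j$, they also delete $[j,x_j]$. Nothing else is deleted, since no token of a successor of $I'$ is present. Each of these deletions is made by a rule with guard $[I']$, and this pair survives. So the arrival is safe, and the new configuration is ready at $I'$ or of type W2.

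*Type W2.* Tokens of $[j,c]$ are kept, and the second one makes the configuration ready without deleting anything. Every other fast token is deleted by R1, R2 or R3.

*Type W1.* Tokens of START are kept, and completing $[\text{START}]$ deletes nothing. A register token is deleted if its register already has a full pair, and is kept otherwise. If it completes a pair, that pair deletes any opposite token and survives. The new configuration is of type W1 or ready at START.

Type W1 has at most three useful arrivals per register and two for START, so at most $n$ in all. Each executed SET adds at most two useful fast arrivals. Each step of the program takes at most three useful slow arrivals. ∎

## B Steps 2 and 3: Latches and Readers

We use the following observation repeatedly.

**Progress bound.** Consider an ordered list of $J$ tasks. Suppose that, until some stopping time, each episode performs the next task with conditional probability at least $\mu$. The probability that the list is unfinished and the stopping time has not occurred after $J\lceil n/\mu\rceil$ episodes is at most $Je^{-n}$. Indeed, each task takes more than $\lceil n/\mu\rceil$ episodes with probability at most $e^{-n}$.

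The table has $O(nK)$ entries. A list with $O(m)$ updates of each entry therefore has $J\le n^2$.

**Proof of Lemma 4.5.** If the entry is at distance $D$ from the interval, an update leaves it at distance at most $(1-\alpha)D+\alpha\tau/2$. So the condition $D\le\tau$ is preserved.

By induction on height, this gives $|Q(s,b)|\le2\Lambda\,\mathrm{ht}(s)$ at all times, and the same bound for targets. The initial distance is thus at most $4H\Lambda$. After $m$ updates it is at most $4H\Lambda e^{-\alpha m}+\tau/2\le\tau$. ∎

We record a consequence. Suppose $(s,b)$ has reward $0$ and leads surely to $s'$.

- **(P1)** While $s'$ is terminal or has a high entry, $(s,b)$ stays high if it is high, and becomes high after $m$ updates.
- **(P2)** While $V(s')\le v+\tau\,\mathrm{ht}(s')$, the same is true of the property $Q(s,b)\le\gamma v+\tau\,\mathrm{ht}(s)$.

Property P1 also applies to $(u_K,1)$ while that latch is not shocked.

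**Proof of Lemma 4.6.** Suppose all entries of height below $\mathrm{ht}(s)$ satisfy the regularity bounds. Then every target of $(s,b)$ is within $\tau(\mathrm{ht}(s)-1)$ of $[Q^-(s,b),Q^+(s,b)]$. By Lemma 4.5 and induction, regularity is preserved. It is also reached once every entry has been updated $m$ times in order of height.

Each entry is updated with probability at least $n^{-7}q^H$ in every episode, whatever the shaper does. The progress bound gives the time claim.

All rewards are nonpositive, so $Q^+\le0$. We have $Q^\pm(u_i,0)=-C^{K+i}$ and $V^\pm(e)=V^\pm(f_i)=0$. It follows that $Q^\pm(d_j,1)$ and $Q^\pm(o,1)$ lie in $[-K,-1]$. Finally, $Q^\pm(f_i,1)=0$ and $Q^\pm(f_i,0)=-\Lambda$. The listed properties follow from $\tau H=1/4$. ∎

**Proof of Lemma 4.7.** (a) High entries are at least $-1/4$, so the gates are open. By P1, the latch stays clear until it is shocked. In the episode of a shock, the entries $(u_j,1)$ with $j<K$ are updated from the old table and stay high. Since $\alpha C\ge2$, the last entry becomes at most

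$$\tfrac14-\alpha C^{3K+1}+\tfrac18\le-C^{3K}.$$

(b) If $u_{j+1}$ is closed, then $V(u_{j+1})\le-C^{K+j+1}+1/4$. Since $\alpha\gamma C\ge2$, a single update then gives

$$Q(u_j,1)\le\tfrac14-\alpha\gamma C^{K+j+1}+\tfrac18\le-C^{K+j}-1.\tag{1}$$

Let $i>1$. The entries $(u_j,1)$ with $j<i-1$ stay high by P1. If the learner does not advance at $u_{i-1}$, no other entry in the definition changes.

If it does advance there, (1) applies at $j=i-1$ and at every later gate $j<K$ where it advances. The entry $(u_K,1)$ is updated at most once, with a nonpositive target. So it ends at most

$$-(1-\alpha)C^{2K+i}+\tfrac18\le-C^{2K+i-1}.$$

The latch is therefore $(i-1)$-set.

If $i=1$, then (1) preserves the bounds for $j<K$, and only a leak could update $(u_K,1)$.

(c) The root of the hub has a high entry. By P1, the probing entry is high after $m$ probes and stays high. It is then at least $-1/4$, while the advancing entry is at most $-3/4$. ∎

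## C Step 4: The Q-Table Follows the Token Game

Put $\nu=n^{-70}\omega$. In any episode,

$$\Pr(\text{the learner advances at the last gate of some latch})\le3\omega.\tag{2}$$

To see this, note that an episode enters at most one reader and at most one latch. The event requires passing all $K$ gates of the latch, passing all $K$ gates of the reader, or making a direct jump. Each has probability at most $\omega$.

So a shock has conditional probability at most $3\nu$ in every episode. The expected number of shocks in $\mathcal J$ is $O(n^{12})$.

**Proof of Lemma 4.8.**

*Events B1, B2, B3 and B5.* Markov's inequality gives $\Pr(\mathrm{B1})=O(1/n)$. Union bounds give

$$\Pr(\mathrm{B2})=O(n^{12}W\nu)=O(n^{-3}),\qquad \Pr(\mathrm{B3})\le2Lq^K=O(n^{-18}),$$

$$\Pr(\mathrm{B5})=O(n^{12}W_1Kn^{-50}\omega)=O(n^{-4}).$$

*Event B4.* Split $\mathcal J$ into periods that end at shocks. Within a period, a clear latch stays clear. Call a visit to a reader gate *stale* if the reader is blocked and the gate is not closed.

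Each stale visit is a probe with probability at least $q$. By Lemma 4.7(c), a gate has at most $m$ such probes in a period. So each reader has at most $Km/q\le n^2$ stale visits per period in expectation. The expected total over all readers and periods is $O(n^{15})$.

After a stale visit, the episode flushes with conditional probability at most $nK\cdot n^{-20}\le n^{-18}$. A flush by a blocked reader follows either a leak or a stale visit. Hence $\Pr(\mathrm{B4})=O(n^{-3})$.

It remains to bound B6. From now on, we stop the process when one of B1–B5 occurs.

*Statement (c).* While the table represents $X$, only readers of rules active in $X$ can flush. These rules delete no token of $X$. A shock at a latch of $X$ would therefore need a leak, so $z\notin X$.

After the shock, the latch of $z$ is $K$-set. Until the next shock, all latches outside $Y=X\cup\{z\}$ stay clear. Only rules active in $Y$ can flush, and these delete no token of $X'$. By Lemma 4.7(b), the latches of $X'$ stay set.

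Now consider the following ordered list of tasks.

1. If $z\in X'$, advance at $u_{K-1},\dots,u_1$ of its latch in turn. The gates in front of the required one are open, so each task has probability at least $n^{-2}\omega$. All latches of $X'$ are then 1-set.

2. For each rule active in $X'$, update each hub entry $m$ times, in order of height. Each task has probability at least $n^{-7}q^3$. By P2, the value of the root $s$ is then at most $-\gamma^2C^{K+1}+\tau\,\mathrm{ht}(s)$.

3. For each such rule, probe $m$ times at $d_1$, then $m$ times at $d_2$, and so on. Since $\gamma^3C^{K+1}\ge2^{K+1}$, P2 brings the probing entry below $-K-1/4$, which opens the gate. The earlier gates are already open, so each task has probability at least $n^{-7}\omega q$.

4. For each latch of $E$, advance $m$ times at $u_K$, then $m$ times at $u_{K-1}$, and so on down to $u_1$. Then update each hub entry leading to the latch $m$ times, in order of height. By P1, the latch is then clear. As the arrival is safe, some reader opened in item 3 flushes into this latch. So each task has probability at least $n^{-7}\omega\cdot q\cdot n^{-20}\cdot q$.

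5. If $[\text{ACCEPT}]\subseteq X'$, treat $o$ and its hub as in items 2 and 3, which opens $o$. Otherwise $o$ is now blocked, and $m$ probes close it.

By P1, P2 and Lemma 4.7, each property gained along this list persists until the next shock. So the table represents $X'$ from the end of the list until that shock.

There are at most $n^2$ tasks, each with probability at least $n^{-29}\omega$. By the progress bound, the list finishes within $W_1$ episodes, except with probability $n^2e^{-n}$.

*Statement (a).* Apply item 4 to the reset latch, entering it from $s_0$ instead of by flushes. This works from any regular table, and each task has probability at least $n^{-51}\omega$. The latch is clear within $2n^{54}/\omega\le W-W_1$ episodes, except with probability $n^2e^{-n}$.

*Statement (b).* No rule deletes the reset token, and there is no direct jump in the $W_1$ episodes after the shock. So the reset latch stays set during these episodes, whatever the state of the other latches.

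Apply items 1–5 with $z$ the reset token, with $\{z\}$ in place of $X'$, and with $E$ the set of all other tokens. Rule R0 supplies the flushes. Within $W_1$ episodes, all other latches are clear and $o$ is closed. They stay so until the next shock. The argument for (a) then clears the reset latch in the remaining $W-W_1$ episodes. The failure probability is at most $2n^2e^{-n}$.

Summing over the start of $\mathcal J$ and at most $n^{13}$ shocks gives $\Pr(\mathrm{B6})=O(n^{15}e^{-n})$. ∎

## D Step 5: The Shaper's Return

**Proof of Theorem 4.9.** The size and construction time follow from Step 2. A longest episode passes through $s_0$, all gates of a reader, its hub and a latch, and has $2K+3$ transitions.

Let $\mathcal J$ be the $L$ episodes before episode $t$. By Lemma 4.6, it begins with a regular table except with probability $n^2e^{-n}$. We condition on any history for which it does.

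*Arrival rates.* A clear latch is entered from $s_0$ and traversed with probability $n^{-2}\omega$. Suppose its token is not in $[\text{ACCEPT}]$. Then hubs, flushes and direct jumps add at most $(n^{-6}+n^{-19}+n^{-49})\omega$ to the probability of advancing at its last gate. Together with (2), this gives the following shock probabilities per episode for clear latches, conditionally on the past.

| Token | Probability of a shock |
|---|---|
| a fast token | at least $n^{-2}\nu$ |
| a slow token that the shaper does not disable | at least $n^{-7}\nu$ |
| a token of a successor of a COIN | between $n^{-7}\nu$ and $(1+2n^{-4})n^{-7}\nu$ |
| all slow tokens together | at most $3n^{-5}\nu$ |
| the reset token | between $n^{-11}\nu$ and $2n^{-11}\nu$ |

*Runs.* A *run* begins at each shock of the reset latch and lasts until the next one. Its configuration starts at $\emptyset$, and each other shock is an arrival. We add one more bad event.

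- **(B7)** A slow token arrives at a waiting configuration.

We stop at the first bad event. Call an episode *quiet* if it belongs to a run, no bad event has preceded it, and the previous $W$ episodes had no shock. Before a bad event, all arrivals occur in quiet episodes. By Lemmas 4.4 and 4.8 and induction, the table at the start of a quiet episode represents the current configuration. If no bad event occurs and some run has begun, the same is true at the start of episode $t$.

By the reset rate, the expected number of runs is at most $3n$. The probability that there is no run and no bad event is at most $e^{-n/2}$.

A quiet episode with a waiting configuration has a useful fast arrival with probability at least $n^{-2}\nu$. There are at most $9n^2$ such arrivals in expectation, so there are at most $9n^4/\nu$ such episodes in expectation. Therefore

$$\Pr(\mathrm{B7})\le\frac{9n^4}{\nu}\cdot3n^{-5}\nu=O(1/n).$$

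*Part (b).* Consider an ideal token game that obeys the hypothesis of Lemma 4.4. At a COIN, each useful arrival is uniform among the absent tokens of the two successors. A maximiser chooses all other useful arrivals. Let $\psi(X)$ be the largest probability of completing $[\text{ACCEPT}]$ from $X$.

By symmetry, each successor of a COIN is completed first with probability $1/2$. So $\psi(\emptyset)$ is the value of the normalised program, which is at most $n^{-2}$.

In a real run, condition on the past and on a useful arrival at a COIN. The arriving token is then within total variation distance $2n^{-4}$ of uniform, so the expectation of $\psi$ rises by at most $2n^{-4}$. Other arrivals cannot increase $\psi$. A run has at most $6n$ useful arrivals, so it completes $[\text{ACCEPT}]$ with conditional probability at most $n^{-2}+12n^{-3}$.

Summing over runs, some run accepts with probability $O(1/n)$. Hence $o$ is closed in episode $t$ with probability $1-O(1/n)$, and $P_t\le q+O(1/n)$.

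*Part (a).* By backward induction, some prover depends only on $(I,x)$ and always accepts. The shaper first determines the configuration $X$.

- In Case I, it takes the tokens whose latch has $Q(u_K,1)<-1$.
- In Case II, it replays the shocks seen since the last shock of the reset latch.

Both methods are correct in quiet episodes. If $X$ is ready at an ASK, the shaper plays 1 at the two latches of the successor that the prover chooses. It plays 0 everywhere else.

No run then reaches REJECT. Until a run accepts, each of its quiet episodes has a useful arrival with probability at least $n^{-7}\nu$. By the progress bound, a run lasts $7n^9/\nu$ quiet episodes without accepting with probability at most $6ne^{-n}$.

A run begins in the last $n^{10}/\nu$ episodes of $\mathcal J$ with probability $O(1/n)$. In the absence of bad events, at most $n^{13}(W+1)\le1/\nu$ episodes of a run are not quiet. So with probability $1-O(1/n)$, the last run has accepted before episode $t$. By R2, its configuration still contains $[\text{ACCEPT}]$, and so $o$ is open. The episode visits $o$ with probability at least $1-2/n$, which gives $P_t\ge p-O(1/n)$.

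*Returns.* In the general-sum version, $\mathbb ER_t=P_t$.

In the zero-sum version, a learner with a regular table that advances at $o$ plays 0 somewhere on the cliff with probability $1-p^K$. This pays the shaper $1$. All other payments in an episode total at most $(K+C^{3K+1})/\Lambda=O(2^{-K})$. Since $2^{-K}\le p^K\le1/n$, we get $\mathbb ER_t=P_t+O(1/n)$.

In both versions $0\le R_t\le2$. So the first $n^{83}q^{-H}$ episodes change the average by $O(1/n)$. ∎

## E Step 6: The Final Bounds

**Proof of Proposition 4.10.** Since $\lambda\le\alpha$, the induction in Lemma 4.5 keeps the unscaled entries in $[-2H,2H]$. So there are at most $(4H/\lambda+1)^{2|S|}$ tables.

No state is visited twice in an episode. A randomised inner policy is therefore a mixture of the $2^{|S|}$ deterministic ones, and each of these has at most $3^{|S|}$ trajectories. We can thus write down the meta-MDP within the stated time.

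Its optimal long-run average is given by a linear program [18, Chapter 9], and $V_h^*$ is given by backward induction. Evaluating that induction depth first uses space polynomial in $h$ and the input length. ∎

We use two choices of parameters. In both, $n$ is $(N+T)^2$ plus a large constant, and $\lambda$ is the largest power of two allowed by Assumption 4.3.

**Choice 1: fixed $\varepsilon$.** Let $K$ be the least integer with $(q/p)^K\le n^{-100}$ and $p^K\le1/n$. Then $K=O(\log n)$, with a constant that depends on $\varepsilon$. We have $|S|=O((N+\log n)\log n)$, and both $1/\lambda$ and $n^{84}q^{-H}$ are polynomial in $n$. We use the zero-sum version.

**Choice 2: $\varepsilon=2/n$.** Let $K=101$, so that $(q/p)^K=(n-1)^{-101}\le n^{-100}$. Then $H$ and $\lambda$ are constants, $|S|=O(N+\log n)$, and $n^{84}q^{-H}$ is polynomial in $n$. We use the general-sum version.

For a finite meta-horizon we take $h=\lceil n^{84}q^{-H}\rceil$.

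**Proof of Theorem 4.11.** Membership follows from Proposition 4.10.

By padding, some EXP-complete language lies in $\mathrm{DTIME}(2^{O(k)})$. Apply Lemma 3.2(b) and Theorem 4.9 with Choice 1. As $\log n=O(k)$, the game, the precision and the binary horizon can all be written down in polynomial time. This proves (a).

For (b), use Lemma 3.2(a) instead. Then $n$ and $h$ are polynomial in $k$. ∎

**Proof of Theorem 4.12.** Take $H$ and $\lambda$ from Choice 2. Part (a) follows from Proposition 4.10.

For (b), the time hierarchy theorem [12] gives a language in $\mathrm{DTIME}(2^{3k})\setminus\mathrm{DTIME}(2^k)$. Lemma 3.2(b) and Theorem 4.9 map its inputs, in polynomial time, to games with $|S|\le c'k$ for a constant $c'$. By adding unused states, we may also assume $|S|\ge k$. The value is at least $0.99$ on yes-instances and at most $0.01$ on no-instances.

Put $c=1/(2c')$. An algorithm that ran in time below $2^{c|S|}$ on all but finitely many of these games would decide the language in time $O(2^k)$. This is a contradiction. ∎

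**Proof of Theorem 4.13.** Given a 3-SAT formula with $k$ clauses, apply Lemma 3.2(c). Choice 1 gives $|S|=O(k\log k)$, and Choice 2 gives $|S|=O(k)$. In both, $h$ and the input length are polynomial in $k$.

A meta-step can be simulated in polynomial time with total variation error at most $2^{-k}$. Run the trainer on simulated data, and estimate the average return of its output from a large constant number of meta-episodes.

If the formula is unsatisfiable, this return is at most $q+O(1/n)$. If it is satisfiable, the return is at least $p-\delta-O(1/n)$ with probability at least $2/3$. The two bounds differ by a positive constant. A trainer as in (a) or (b) would therefore solve 3-SAT with bounded error in time $2^{o(k)}$.

For (c), use the instances from Theorem 4.11(b). Merlin sends a circuit, and Arthur estimates its return in the same way. This gives $\mathrm{PSPACE}\subseteq\mathrm{MA}$, and the reverse inclusion always holds. ∎

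**Proof of Corollary 4.14.** A halting deterministic polynomial-space computation is a program with no ASK, with $N=\mathrm{poly}(k)$ and $T=2^{\mathrm{poly}(k)}$. Apply Theorem 4.9 with Choice 1.

The shaper's actions have no effect, so the game is a single-agent MDP. It is zero-sum, so the learner's long-run average return is at most $-p+O(1/n)$ if the computation accepts. Otherwise it is at least $-q-O(1/n)$. The gap is $1-\varepsilon-O(1/n)$. ∎
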